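\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ARI}{{\rm ARI}}

\title{Minimum adjusted Rand index against\\ a given ground truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In external clustering evaluation, one of the two partitions compared by the adjusted Rand index (ARI) is a fixed ground truth. This paper determines the lowest score that a clustering can then receive, for every ground truth and every number of clusters. A worst clustering is obtained by cutting the true classes into transversal layers, merging the first few layers and dealing the layers cyclically among the clusters, so that only one integer remains to be chosen. The same family contains minimizers of the Rand, Jaccard and correlation indices. The large-sample limit of the minimum is also found: it is zero for balanced classes, and otherwise it is negative and strictly decreasing in the number of clusters. By contrast, computing the highest attainable score is NP-hard.
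\end{abstract}

\newpage

\section{Introduction}

A standard way to assess a clustering method is to run it on data with known classes and to report the adjusted Rand index (ARI) between its output and those classes. The index is due to \cite{HA85}, who shifted and rescaled the proportion of concordant object pairs of \cite{R71} so that chance agreement scores zero. Negative scores are therefore possible, and to interpret them one needs to know how low the index can go.

Extreme values of the ARI have been studied under two kinds of constraints. In the first, the cluster sizes of both partitions are prescribed. The corresponding maximum was treated algorithmically by \cite{M92}, \cite{BS08} and \cite{SHB15}, and \cite{Ch21} gave the extremes for $2\times2$ tables. That maximization is NP-hard in general; see \cite{LWTW26}, who provide an approximation scheme. In the second, considered by \cite{CR23}, only the two numbers of clusters are prescribed, and even the number of objects is free.

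Neither setting describes a benchmark experiment. There the ground truth is fixed, the number of clusters is often set by the user, and the method is free to choose the cluster sizes. So the first setting fixes something that the method can change, while the second varies something that it cannot. The question of interest is instead the following: \emph{given the ground truth, which is the worst clustering with $s$ clusters, and what is its ARI?}

This one-sided point of view has precedents. \cite{CDH07} studied the largest transfer distance from a given partition, and \cite{GA17} held the reference partition fixed when computing expected values of indices. \cite{G25} asked that an external index be normalized in terms of its minimum over all tables with given row totals, and put forward two outcomes as the worst ones: spreading every class evenly over the clusters, and placing all the objects in one cluster. For the ARI, however, the one-sided minimum does not appear to have been determined. For the unadjusted Rand index, the problem amounts to cluster editing on a complete multipartite graph, to which the algorithm of \cite{LLL24} for cographs applies, with running time $n^{O(s)}$ for $n$ objects.

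This paper answers the question for all class sizes and all $s$. The minimum is attained in an explicit family indexed by one integer, which runs from the first of Gagolewski's two outcomes to the second. For large unbalanced ground truths both ends of the family score nearly zero, and the worst clustering lies strictly between them. Section \ref{sec:not} describes the family and states the results, Section \ref{sec:ex} applies them to synthetic and real data, and Section \ref{sec:proofs} contains the proofs.

\section{Notation and main results}\label{sec:not}

Let the ground truth $\mathscr C=\{C_1,\dots,C_r\}$ be a partition of $n$ objects into classes with cardinalities $m_1\geq\dots\geq m_r\geq1$. It is assumed throughout that $1<r<n$, since otherwise the ARI is zero whenever it is defined. A clustering $\mathscr D=\{D_1,\dots,D_s\}$ of the same objects is said to have size $s$ if it has exactly $s$ non-empty clusters, and its confusion matrix has entries $n_{ij}=|C_i\cap D_j|$. Write
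$$N=\binom n2,\quad P=\sum_{i}\binom{m_i}2,\quad p=\frac PN,\quad Q=\sum_{j}\binom{|D_j|}2,\quad a=\sum_{i,j}\binom{n_{ij}}2 .$$
Thus $0<p<1$, and only $a$ and $Q$ depend on $\mathscr D$. The index is
\begin{equation}\label{eq:ari}
\ARI(\mathscr D)=\frac{a-pQ}{P/2+(1/2-p)Q}.
\end{equation}
The denominator equals $\{p(N-Q)+(1-p)Q\}/2$, so it is positive. If the objects are permuted at random in $\mathscr D$, then $Q$ is unchanged and $a$ has mean $pQ$. Hence, for each $s$, some clustering of size $s$ has $a\leq pQ$.

Number the objects of each class $C_i$ from $1$ to $m_i$, and let the \emph{layer} $L_v$ consist of all the objects numbered $v$, for $v=1,\dots,m_1$. Its cardinality is $k_v=|\{i\colon m_i\geq v\}|$, and the first $v$ layers contain
$$K_v=\sum_{i=1}^r\min\{m_i,v\}$$
objects. This formula also defines $K_0=0$, and $K_v=n$ for $v>m_1$.

Sometimes more than $m_1$ sets will be needed. List the objects layer by layer, starting with $L_1$. For $m_1\leq\ell\leq n$, divide the list into $\ell$ consecutive \emph{pieces}, the $v$th of which ends at position
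\begin{equation}\label{eq:cuts}
K^{(\ell)}_v=\min\{K_v,\,n-\ell+v\},\qquad v=1,\dots,\ell.
\end{equation}
For $\ell=m_1$ the pieces are the layers. For larger $\ell$, objects at the end of the list are detached as singletons until there are $\ell$ pieces.

Given $1\leq s\leq n$ and $1\leq h\leq n-s+1$, the clustering $\mathscr D_{h,s}$ is constructed in three steps.
\begin{enumerate}
\item Divide the list into $\ell=\max\{m_1,h+s-1\}$ pieces.
\item Put the first $h$ pieces in cluster $1$.
\item Deal the other pieces, in order, to clusters $2,3,\dots,s,1,2,\dots,s,1,\dots$
\end{enumerate}
This clustering has size $s$. If $h+s-1\leq m_1$, each row of its confusion matrix is filled by placing $\min\{m_i,h-1\}$ objects in the first column and then dealing the rest of the class, one object at a time, to columns $1,2,\dots,s,1,2,\dots$ An important special case is
$$\mathscr E_h=\mathscr D_{h,\,m_1-h+1}=\{L_1\cup\dots\cup L_h,\,L_{h+1},\dots,L_{m_1}\},\qquad 1\leq h\leq m_1,$$
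for which $a$ and $Q$ take the values
$$a_h=\sum_{i=1}^r\binom{\min\{m_i,h\}}2,\qquad Q_h=\binom{K_h}2+\sum_{v=h+1}^{m_1}\binom{k_v}2 .$$

The main result can now be stated. All the proofs are postponed to Section \ref{sec:proofs}.

\begin{theorem}\label{thm:main}
For every ground truth and every $1\leq s\leq n$, the minimum ARI over the clusterings of size $s$ is
\begin{equation}\label{eq:mins}
\mu_s=\min\big\{\ARI(\mathscr D_{h,s})\colon 1\leq h\leq\min\{m_1,n-s+1\}\big\}.
\end{equation}
The minimum over the clusterings of all sizes is attained by some $\mathscr E_h$, so it is
\begin{equation}\label{eq:minall}
\mu_*=\min_{1\leq h\leq m_1}\frac{a_h-pQ_h}{P/2+(1/2-p)Q_h}.
\end{equation}
If $p\leq1/r$, both minima are attained at $h=1$.
\end{theorem}

There are at most $m_1$ candidates, and each is evaluated with $O(n)$ arithmetic operations, whatever the values of $r$ and $s$. The condition $p\leq 1/r$ holds, in particular, when all the classes have the same cardinality. If in addition $s\geq2$ divides $n/r$, the confusion matrix of $\mathscr D_{1,s}$ is constant, and substitution in (\ref{eq:ari}) gives
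$$\mu_s=-2\left(\frac{n-r}{r-1}+\frac{n-s}{s-1}\right)^{-1}.$$

Theorem \ref{thm:main} rests on the following statement, which shows that the same clusterings are also the worst ones for other pair-counting indices.

\begin{theorem}\label{thm:lin}
For every $\lambda\geq0$, the minimum of $a-\lambda Q$ over the clusterings of size $s$ is attained by one of the candidates in (\ref{eq:mins}), and its minimum over all clusterings is attained by some $\mathscr E_h$. If $\lambda\leq1/r$, then $h=1$ can be taken in both cases.

Moreover, the candidates in (\ref{eq:mins}) include a minimizer, among the clusterings of size $s$, of each of the following: the Rand index $1-(P+Q-2a)/N$, the Jaccard index $a/(P+Q-a)$ and, for $1<s<n$, the correlation index $(a-pQ)/\{p(1-p)Q(N-Q)\}^{1/2}$.
\end{theorem}

For large samples, the dependence on the number of clusters reduces to a single term.

\begin{theorem}\label{thm:lim}
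Fix $r,s\geq2$ and let $n\to\infty$ with $m_i/n\to\pi_i>0$ for all $i$. Put
$$\gamma=\sum_{i=1}^r\pi_i^2,\qquad c_s=\gamma+\frac{1-\gamma}{s-1},$$
$$U(y)=\sum_{i=1}^r\min\{\pi_i,y\},\qquad W(y)=\sum_{i=1}^r\min\{\pi_i,y\}^2 .$$
Then
\begin{equation}\label{eq:lim}
\mu_s\longrightarrow\min_{0\leq y\leq\pi_1}\frac{2\{W(y)-\gamma U(y)^2\}}{c_s+(1-2\gamma)U(y)^2},
\end{equation}
and $\mu_*$ converges to the same expression with $c_s$ replaced by $\gamma$. These limits are zero if all the $\pi_i$ are equal. Otherwise they are negative, and (\ref{eq:lim}) is strictly decreasing in $s$. For $r=2$, with $\delta=\pi_1-\pi_2$ and $B=c_s(1+\delta)-\delta^2(1-\delta)$, the limit (\ref{eq:lim}) equals
\begin{equation}\label{eq:two}
-\frac{2\delta^2(1-\delta)}{B+(B^2-4c_s\delta^4)^{1/2}} .
\end{equation}
\end{theorem}

Some of these values lie below the expression
\begin{equation}\label{eq:CR}
\left[1-\frac12\binom{r+s-1}2\left\{\binom r2^{-1}+\binom s2^{-1}\right\}\right]^{-1},
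\end{equation}
which Theorem 1 of \cite{CR23} states to be the minimum over all pairs of clusterings of sizes $r$ and $s$. There is no conflict with the present results, because (\ref{eq:CR}) is not a lower bound for all $r$ and $s$. For classes of cardinalities $3$ and $2$, the clustering $\mathscr D_{1,3}$ has confusion matrix $\left(\begin{smallmatrix}1&1&1\\1&1&0\end{smallmatrix}\right)$ and $\ARI=-4/11$, whereas (\ref{eq:CR}) is $-1/3$. Also, (\ref{eq:CR}) tends to zero as $s$ grows with $r$ fixed, while (\ref{eq:lim}) moves away from zero for every unbalanced ground truth. That theorem is not used below.

The last result, which needs only standard arguments, concerns the other end of the range. It shows that the best score is harder to compute than the worst one, unless ${\rm P}={\rm NP}$.

\begin{theorem}\label{thm:max}
If $s\geq r$, a clustering of size $s$ with maximum ARI is obtained from $\mathscr C$ by detaching objects as singletons, always from a smallest cluster with more than one object, until there are $s$ clusters. If $s<r$, the maximum is attained by grouping whole classes into $s$ clusters so as to minimize $Q$. Computing the maximum from $\mathscr C$ and $s$ is strongly NP-hard.
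\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{Two synthetic data examples}

Take classes of cardinalities $9$, $2$ and $1$, and let $s=3$. The nine candidates in (\ref{eq:mins}) produce five different confusion matrices:
\begin{center}\small
\begin{tabular}{lccccc}
$h$&$1$&$2$&$3,4$&$5$&$6,\dots,9$\\[3pt]
Matrix&
$\left(\begin{smallmatrix}3&3&3\\1&1&0\\1&0&0\end{smallmatrix}\right)$&
$\left(\begin{smallmatrix}4&3&2\\2&0&0\\1&0&0\end{smallmatrix}\right)$&
$\left(\begin{smallmatrix}5&2&2\\2&0&0\\1&0&0\end{smallmatrix}\right)$&
$\left(\begin{smallmatrix}6&2&1\\2&0&0\\1&0&0\end{smallmatrix}\right)$&
$\left(\begin{smallmatrix}7&1&1\\2&0&0\\1&0&0\end{smallmatrix}\right)$\\[8pt]
$(a,Q)$&$(9,19)$&$(11,25)$&$(13,30)$&$(17,37)$&$(22,45)$\\[2pt]
ARI&$-0.095$&$-0.178$&$-0.229$&$-0.230$&$-0.205$
\end{tabular}
\end{center}
Hence $\mu_3=-247/1073\simeq-0.230$. The minimizing clustering absorbs the two small classes into the bulk of the large one, and spends its other two clusters on fragments of the large class.

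Next, consider the $5\times5$ table of \cite{St04} discussed by \cite{CR23}, which has row totals $3,3,3,2,2$ (after sorting) and $\ARI\simeq-0.164$. Regard the rows as the ground truth. Since $p=11/78<1/5$, Theorem \ref{thm:main} shows that $\mathscr D_{1,5}$ is a worst clustering of size $5$. Its clusters have $5,5,1,1,1$ objects, with $a=0$ and $Q=20$, so $\mu_5=-220/989\simeq-0.222$. The observed score is thus $74\%$ of the lowest attainable one, although it is only $43\%$ of the value $-5/13$ given by (\ref{eq:CR}).

\subsection{A real data example}

In the yeast data of the UCI repository, the localization sites CYT and ME3 comprise $463$ and $163$ proteins. For this ground truth, Theorem \ref{thm:main} gives $\mu_2\simeq-0.091$ and $\mu_3\simeq-0.117$, attained by the confusion matrices
$$\begin{pmatrix}367&96\\163&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}337&63&63\\163&0&0\end{pmatrix}.$$
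With no restriction on the size, $\mu_*\simeq-0.161$, attained by $\mathscr E_{281}$. The limit (\ref{eq:two}) is already accurate at this sample size: for $s=2$ it is $-0.0906$, against the exact value $-0.0914$.

\cite{CR23} rescaled the scores reported by \cite{FBM14} for these two sites by means of $(1-\ARI)/(1-\min\ARI)$. Using $\min\ARI=-1/2$, they obtained $0.72$ for a Gaussian mixture with two components, which corresponds to $\ARI\simeq-0.08$. But no clustering of these proteins comes near $-1/2$, and with $\mu_2$ in its place the rescaled value is about $0.99$. The reported score aggregates several partially supervised fits, so the comparison is approximate and presumes the class proportions above. With that proviso, the score is almost the worst that two clusters can achieve.

\section{Proofs}\label{sec:proofs}

The proof of Theorem \ref{thm:lin} requires two lemmas. The first replaces an arbitrary clustering by a grouping of the pieces (\ref{eq:cuts}), and the second finds the best grouping.

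Some properties of the pieces are needed first. Call a set \emph{transversal} if it has at most one object in each class. Let $k^{(\ell)}$ be the vector of cardinalities of the $\ell$ pieces, so that $k^{(m_1)}=k=(k_1,\dots,k_{m_1})$. The quantity $K_v-v$ is non-decreasing for $0\leq v\leq m_1$, and it is at least $n-\ell$ for $m_1\leq v\leq\ell$. So, for $1\leq v\leq\ell$, the inequality $K_v-v\geq n-\ell$ holds exactly when $v\geq w(\ell)$, for some $1\leq w(\ell)\leq m_1$. By (\ref{eq:cuts}), the pieces before the $w(\ell)$th are whole layers, that piece is a non-empty subset of $L_{w(\ell)}$, and the later ones are singletons. Therefore:
\begin{itemize}
\item[(P1)] The pieces are non-empty and transversal, and $k^{(\ell)}$ is non-increasing.
\item[(P2)] If $\ell>m_1$, the last entry of $k^{(\ell)}$ is $1$, and $k^{(\ell-1)}$ is obtained by deleting it and adding $1$ to the entry with index $w(\ell-1)$.
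\end{itemize}
To check (P2), note that $K^{(\ell-1)}_v-K^{(\ell)}_v$ is $0$ for $v<w(\ell-1)$ and $1$ for $w(\ell-1)\leq v\leq\ell-1$.

A \emph{labelling} of length $\ell$ with $s$ labels is a map $\sigma$ from $\{1,\dots,\ell\}$ onto $\{1,\dots,s\}$. Let $\rho_v$ be the number of indices $u<v$ with $\sigma(u)=\sigma(v)$. For a fixed $\lambda>0$ and any $x\in\mathbb R^\ell$, define
\begin{equation}\label{eq:psi}
\Psi(x,\sigma)=\sum_{v=1}^\ell\rho_vx_v-\lambda\sum_{j=1}^s\binom{X_j}2,\qquad\text{where } X_j=\sum_{v\colon\sigma(v)=j}x_v
\end{equation}
and $\binom X2=X(X-1)/2$ for real $X$. This is a concave function of $x$. Write also $\Phi(\mathscr D)=a-\lambda Q$.

Recall that $x\in\mathbb R^\ell$ is majorized by $x'\in\mathbb R^\ell$ if they have the same sum and, for each $v$, the sum of the $v$ largest entries of $x$ is at most the corresponding sum for $x'$. In that case, $x$ is a convex combination of permutations of $x'$ \citep{Ra52}. The next lemma combines this fact with the counting argument behind the Gale--Ryser condition \citep[see][]{MOA11}. It expresses the same principle as Lemma 1 of \cite{CR23}, namely that sums of squares favour the most uneven admissible vector.

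\begin{lemma}\label{lem:pieces}
Let $\lambda>0$.
\begin{itemize}
\item[(i)] If $\mathscr D$ is formed by joining those of the $\ell$ pieces that share a label under $\sigma$, then $\Phi(\mathscr D)\leq\Psi(k^{(\ell)},\sigma)$.
\item[(ii)] For every $\mathscr D$ of size $s$ there are $\ell$, with $\max\{m_1,s\}\leq\ell\leq n$, and a labelling $\sigma$ of length $\ell$ with $s$ labels, such that $\Psi(k^{(\ell)},\sigma)\leq\Phi(\mathscr D)$.
\item[(iii)] For every $\mathscr D$ there is a labelling $\sigma$ of length $m_1$, with some number of labels, such that $\Psi(k,\sigma)\leq\Phi(\mathscr D)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), the second sum in (\ref{eq:psi}) is $Q$. By (P1), an object of the $v$th piece shares its class with no other object of that piece, and with at most one object in each of the $\rho_v$ earlier pieces of its cluster. Hence $a\leq\sum_v\rho_vk^{(\ell)}_v$.

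For (ii), number the objects of each cell $C_i\cap D_j$ from $1$ to $n_{ij}$, and let $A_{jt}$ be the set of objects of $D_j$ numbered $t$. List the non-empty sets $A_{jt}$ in lexicographic order of $(j,t)$. Let $\ell$ be their number and $x$ the vector of their cardinalities, and let $\sigma$ give the label $j$ to $A_{jt}$. The coefficient $\rho_v$ of $A_{jt}$ is $t-1$, so
$$\sum_v\rho_vx_v=\sum_{i,j}\sum_{t=1}^{n_{ij}}(t-1)=a,$$
and $\Psi(x,\sigma)=\Phi(\mathscr D)$. The listed sets are transversal, so $\max\{m_1,s\}\leq\ell\leq n$ and any $v$ of them contain at most $K_v$ objects. They also contain at most $n-\ell+v$ objects, because the other $\ell-v$ sets are non-empty. Thus $x$ is majorized by $k^{(\ell)}$, and by concavity some permutation $x'$ of $k^{(\ell)}$ satisfies $\Psi(x',\sigma)\leq\Psi(x,\sigma)$.

Now sort $x'$ into non-increasing order, with every entry keeping its label. The totals $X_j$ do not change. Within each label, the coefficients $0,1,2,\dots$ become paired with the entries in non-increasing order, so by the rearrangement inequality the first sum in (\ref{eq:psi}) does not increase. This proves (ii).

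For (iii), observe that $x$ is also majorized by $(k_1,\dots,k_{m_1},0,\dots,0)\in\mathbb R^\ell$, and argue in the same way. After sorting, the zeros come last and contribute nothing to $\Psi$. They can be deleted, along with any labels left unused.
\end{proof}

For $1\leq h\leq\ell-s+1$, let $\sigma_h$ be the labelling used in the construction of $\mathscr D_{h,s}$: $\sigma_h(v)=1$ for $v\leq h$, and $\sigma_h(v)=1+\{(v-h)\bmod s\}$ for $v>h$.

The second lemma can be read as a scheduling result, with $t_v$ the duration of a job and $S_v$ its starting time on one of $s$ machines. For positive durations, it is classical that dealing the jobs cyclically, shortest first, minimizes the sum of the starting times \citep{CMM67}. Here the durations may be negative and every machine must be used, and this is what produces the initial block of $h$ pieces.

\begin{lemma}\label{lem:deal}
Let $1\leq s\leq\ell$, let $t_1\leq\dots\leq t_\ell$ be real numbers, and put $T_v=t_1+\dots+t_v$, with $T_0=0$. For a labelling $\sigma$ of length $\ell$ with $s$ labels, define
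$$S_v(\sigma)=\sum_{u<v,\ \sigma(u)=\sigma(v)}t_u .$$
Let $h$ be the least $v\in\{1,\dots,\ell-s\}$ with $T_v\geq0$, or $h=\ell-s+1$ if there is none. Then $\sigma_h$ minimizes $\sum_vx_vS_v(\sigma)$ for all $x_1\geq\dots\geq x_\ell\geq0$. Furthermore,
\begin{equation}\label{eq:mono}
S_v(\sigma_h)=T_{v-1}\leq0\ \text{ for }v\leq h,\qquad 0\leq S_{h+1}(\sigma_h)\leq\dots\leq S_\ell(\sigma_h).
\end{equation}
\end{lemma}

\begin{proof}
By definition, $T_v<0$ for $1\leq v<h$. If $h\leq\ell-s$, then $t_h\geq T_h\geq0$, so that $0\leq T_h\leq T_{h+1}\leq\dots\leq T_\ell$.

Setting $x_{\ell+1}=0$, summation by parts gives
$$\sum_{v=1}^\ell x_vS_v=\sum_{V=1}^\ell(x_V-x_{V+1})\sum_{v=1}^VS_v .$$
So it suffices to show, for each $V$, that
\begin{equation}\label{eq:prefix}
\sum_{v=1}^VS_v(\sigma)\geq\sum_{v=1}^{\min\{V,h\}-1}T_v+\sum_{q\geq1,\ V-qs\geq h}T_{V-qs},
\end{equation}
with equality for $\sigma=\sigma_h$.

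For $u\leq V$, let $f_u$ be the number of indices $v$ with $u<v\leq V$ and $\sigma(v)=\sigma(u)$. For $q\geq1$, let $M_q$ be the number of indices $u\leq V$ with $f_u\geq q$. Since any $M$ of the $t_u$ add up to at least $T_M$,
\begin{equation}\label{eq:M}
\sum_{v=1}^VS_v(\sigma)=\sum_{u=1}^Vf_ut_u=\sum_{q\geq1}\ \sum_{u\colon f_u\geq q}t_u\geq\sum_{q\geq1}T_{M_q}.
\end{equation}
If the label $j$ occurs $z_j$ times among the first $V$ indices, then $M_q=\sum_j\max\{z_j-q,0\}$. Hence the positive $M_q$ are distinct, and $V-qs\leq M_q\leq V-1$. Also $M_q\leq\ell-s$, because the last index in $\{1,\dots,\ell\}$ carrying each of the $s$ labels is never counted.

The terms of the last sum in (\ref{eq:M}) with $0<M_q<h$ are among the negative terms of the first sum on the right of (\ref{eq:prefix}), and none is repeated. So their total is at least that sum. Terms with $M_q\geq h$ can occur only if $h\leq\ell-s$, and are then non-negative. They include every $q$ with $V-qs\geq h$, and for such $q$ we have $T_{M_q}\geq T_{V-qs}$. This proves (\ref{eq:prefix}).

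For $\sigma=\sigma_h$, equality is immediate if $V\leq h$. If $V>h$, then $f_u=h-u+\lfloor(V-h)/s\rfloor$ for $u\leq h$, and $f_u=\lfloor(V-u)/s\rfloor$ for $u>h$. These are precisely the coefficients of $t_u$ on the right of (\ref{eq:prefix}).

The first part of (\ref{eq:mono}) is clear. If $h=\ell-s+1$, then $S_v(\sigma_h)=0$ for all $v>h$. Otherwise, put $t'_h=T_h$ and $t'_v=t_v$ for $v>h$, so that $0\leq t'_h\leq\dots\leq t'_\ell$. For $v>h$,
$$S_v(\sigma_h)=\sum_{q\geq1,\ v-qs\geq h}t'_{v-qs},$$
which is non-negative and non-decreasing in $v$.
\end{proof}

It remains to combine the two lemmas and to determine the number of pieces.

\begin{proof}[Proof of Theorem \ref{thm:lin}]
There are finitely many clusterings, so the case $\lambda=0$ follows by continuity, and we may assume $\lambda>0$. Expanding $\binom{X_j}2$ in (\ref{eq:psi}) gives
\begin{equation}\label{eq:psi2}
\Psi(x,\sigma)=\sum_{v}x_vS_v(\sigma)-\lambda\sum_v\binom{x_v}2,\qquad\text{with } t_v=1-\lambda x_v .
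\end{equation}
For $x=k^{(\ell)}$ the $t_v$ are non-decreasing by (P1), so Lemma \ref{lem:deal} applies.

Choose $\ell$ and $\sigma$ to minimize $\Psi(k^{(\ell)},\sigma)$ over $\max\{m_1,s\}\leq\ell\leq n$ and all labellings of length $\ell$ with $s$ labels. Write $x=k^{(\ell)}$. By (\ref{eq:psi2}) we can take $\sigma=\sigma_h$, with $h\leq\ell-s+1$ as in Lemma \ref{lem:deal}. We claim that $\ell=\max\{m_1,h+s-1\}$.

If not, then $\ell>m_1$ and $\ell\geq h+s$. The restriction $\sigma'$ of $\sigma_h$ to $\{1,\dots,\ell-1\}$ still uses all $s$ labels, so the pair $(\ell-1,\sigma')$ is admissible. Pass from $k^{(\ell)}$ to $k^{(\ell-1)}$ in the two steps of (P2), with $w=w(\ell-1)$. By (\ref{eq:psi2}), deleting the last entry changes $\Psi$ by $-S_\ell(\sigma_h)$. Let $X$ be the total of the remaining entries that have the same label as $w$. By (\ref{eq:psi}), adding $1$ to $x_w$ then changes $\Psi$ by
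$$\rho_w-\lambda X<\rho_w-\lambda\sum_{u<w,\ \sigma_h(u)=\sigma_h(w)}x_u=S_w(\sigma_h)\leq S_\ell(\sigma_h).$$
The first inequality holds because $X$ includes $x_w\geq1$, and the last one follows from (\ref{eq:mono}), as $\ell>h$. So $\Psi(k^{(\ell-1)},\sigma')<\Psi(k^{(\ell)},\sigma_h)$, a contradiction.

By the claim, joining the $\ell$ pieces according to $\sigma_h$ produces $\mathscr D_{h,s}$. Parts (i) and (ii) of Lemma \ref{lem:pieces} now give
$$\Phi(\mathscr D_{h,s})\leq\Psi(k^{(\ell)},\sigma_h)\leq\Phi(\mathscr D)$$
for every $\mathscr D$ of size $s$. For all $m_1\leq h\leq n-s+1$, the clustering $\mathscr D_{h,s}$ is the same: it consists of the first $n-s+1$ objects of the list and $s-1$ singletons. So the values $h>m_1$ can be discarded.

Now let $\mathscr D$ minimize $\Phi$ over all clusterings. By Lemma \ref{lem:pieces}(iii) and Lemma \ref{lem:deal} with $x=k$, we have $\Phi(\mathscr D)\geq\Psi(k,\sigma_h)$ for some number of labels and some $h\leq m_1$. Giving each index $v>h$ a label of its own replaces $S_v\geq0$ by $0$ for those indices, and leaves $S_1,\dots,S_h$ unchanged. By (\ref{eq:psi2}) this does not increase $\Psi$, and Lemma \ref{lem:pieces}(i) yields $\Phi(\mathscr D)\geq\Phi(\mathscr E_h)$.

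In both cases $x_1\leq r$. So if $\lambda\leq1/r$, then $T_1\geq0$ and Lemma \ref{lem:deal} gives $h=1$.

Finally, consider the three indices over the clusterings of size $s$. The Rand index is an increasing function of $a-Q/2$. If $\mu\geq0$ is the minimum of the Jaccard index, then $(1+\mu)a-\mu Q\geq\mu P$, with equality exactly at its minimizers, so it suffices to take $\lambda=\mu/(1+\mu)$. For the correlation index, let the minimum $\mu\leq0$ be attained at $(a_0,Q_0)$, where $0<Q_0<N$. The function
$$g(Q)=pQ+\mu\{p(1-p)Q(N-Q)\}^{1/2}$$
is convex on $[0,N]$, with $g(0)=0$ and $g(Q_0)=a_0$. Hence $\lambda=g'(Q_0)\geq a_0/Q_0\geq0$. A candidate that minimizes $a-\lambda Q$ satisfies $a\leq a_0+\lambda(Q-Q_0)\leq g(Q)$, so its correlation index is at most $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the usual linearization of a ratio \citep{D67}. Let $\mu$ be the minimum ARI over the class under consideration, that is, over the clusterings of size $s$ or over all clusterings. Then $\mu\leq0$, as noted after (\ref{eq:ari}). Put $\lambda=p+\mu(1/2-p)$. By (\ref{eq:ari}), every clustering in the class satisfies
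$$a-\lambda Q\geq\mu P/2,$$
with equality exactly when its ARI is $\mu$. So the ARI and $a-\lambda Q$ have the same minimizers.

If $\mu=0$, then $\lambda=p>0$. If $\mu<0$, a minimizer has $\lambda Q=a-\mu P/2>0$, so again $\lambda>0$. Theorem \ref{thm:lin} therefore gives (\ref{eq:mins}) and (\ref{eq:minall}). If $p\leq1/r$, then $p\leq1/2$, so $\lambda\leq p\leq1/r$ and $h=1$ can be taken.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lim}]
Put $y=h/n$ and $u_i=\min\{\pi_i,y\}$. Uniformly in $h$, the confusion matrix of $\mathscr D_{h,s}$ satisfies
$$\frac{n_{i1}}n=u_i+\frac{\pi_i-u_i}s+o(1),\qquad\frac{n_{ij}}n=\frac{\pi_i-u_i}s+o(1)\quad\text{for }j\geq2 .$$
If $h+s-1\leq m_1$, this follows from the description of the rows in Section \ref{sec:not}. Otherwise $m_i-h<s$ for all $i$ and at most $r(s-1)$ objects lie outside the first cluster, so it holds as well. Squaring and adding the entries, and then the column totals, gives
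$$\frac aN=\theta W(y)+\frac\gamma s+o(1),\qquad\frac QN=\theta U(y)^2+\frac1s+o(1),$$
where $\theta=1-1/s$. Since $p\to\gamma$, the numerator of (\ref{eq:ari}) divided by $N$ is $\theta(W-\gamma U^2)+o(1)$. The denominator divided by $N$ is $\theta\{c_s+(1-2\gamma)U^2\}/2+o(1)$, and it is at least $\min\{p,1-p\}/2$. The admissible values of $h/n$ become dense in $[0,\pi_1]$ and are at most $\pi_1+o(1)$, so (\ref{eq:lim}) follows from (\ref{eq:mins}). The limit of $\mu_*$ follows likewise from (\ref{eq:minall}), because $\sum_v\binom{k_v}2\leq rn/2$, so that $a_h/N=W(y)+o(1)$ and $Q_h/N=U(y)^2+o(1)$.

For $0\leq y\leq\pi_r$ we have $W-\gamma U^2=ry^2(1-r\gamma)$. If all the $\pi_i$ are equal, this vanishes on the whole of $[0,\pi_1]$. Otherwise $\gamma>1/r$ and the minimum is negative. It is then strictly decreasing in $s$, because so is $c_s$.

Let $r=2$ and $\delta>0$, the case $\delta=0$ being settled. Here $\gamma=(1+\delta^2)/2$, and as a function of $U\in[0,1]$ the ratio in (\ref{eq:lim}) is
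$$\frac{\max\{U-1+\delta,0\}^2-\delta^2U^2}{c_s-\delta^2U^2}.$$
It has negative derivative on $(0,1-\delta]$ and vanishes at $U=1$, so its minimum $\mu<0$ is attained at some $U_0\in(1-\delta,1)$. On this interval, the ratio minus a number $z$ has the sign of
$$R_z(U)=(1-\delta^2+z\delta^2)U^2-2(1-\delta)U+(1-\delta)^2-zc_s .$$
Thus $R_\mu$ has a double zero at $U_0$ and a positive leading coefficient. For $z>\mu$ the leading coefficient remains positive and $R_z(U_0)<0$, so $R_z$ has positive discriminant. Therefore $\mu$ is the largest $z$ at which the discriminant vanishes, that is, the larger root of
$$c_s\delta^2z^2+(1-\delta)Bz+\delta^2(1-\delta)^2=0 .$$
This root is (\ref{eq:two}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
For $0\leq\mu\leq1$, the number $\lambda=p+\mu(1/2-p)$ lies in $(0,1)$, and $\ARI\leq\mu$ is equivalent to $a-\lambda Q\leq\mu P/2$.

Let $s\geq r$. The clustering in the statement refines $\mathscr C$, so its values of $a$ and $Q$ coincide. Call this value $a_0$, and let $\mu\in[0,1]$ be its ARI. For $v\leq s$, its $v$ largest clusters contain $\min\{m_1+\dots+m_v,\,n-s+v\}$ objects, where $m_i=0$ for $i>r$. Any clustering of size $s$ has at least $s$ non-empty cells, each contained in a class, so no $v$ of its cells contain more objects than that. Its vector of cell counts is therefore majorized by the vector of those cluster cardinalities, padded with zeros, and convexity gives $a\leq a_0$. Since $Q\geq a$,
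$$a-\lambda Q\leq(1-\lambda)a\leq(1-\lambda)a_0=\mu P/2,$$
as required.

Let $s<r$, and let $\mu\in[0,1]$ be the maximum ARI over the clusterings of size at most $s$. A maximizer also maximizes $a-\lambda Q$. With the other rows fixed, this is $(1-\lambda)\sum_jn_{ij}^2/2$ plus an affine function of the $i$th row. By strict convexity, each row of a maximizer has only one non-zero entry, so its clusters are unions of classes. For such clusterings $a=P$ and
$$\ARI=\frac{2p(N-Q)}{p(N-Q)+(1-p)Q},$$
which is strictly decreasing in $Q$. A maximizer has exactly $s$ clusters, since otherwise separating a class from a cluster that contains several would reduce $Q$.

Finally, $Q\geq n(n/s-1)/2$, with equality if and only if all the clusters have $n/s$ objects. So the value of the maximum reveals whether $m_1,\dots,m_r$ can be divided into $s$ groups with equal sums. For $r=3s$ this includes the 3-Partition problem, which is strongly NP-complete \citep{GJ79}.
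\end{proof}

\end{document}
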